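# EXACT APPROXIMATION EXPONENTS FOR ONE-BLOCK ReLU$^\ell$ TRANSFORMERS WITH POLYNOMIALLY BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well one softmax encoder block with activation $u_+^\ell$ approximates the unit ball of $W^{s,p}$ in $L^p$. Here $s,\ell\ge1$ are integers, $1\le p<\infty$, and there are $n\ge2$ tokens in $\mathbb R^d$. The block has $P$ nonzero parameters, bounded by a sufficiently large power of $P$, and one feed-forward hidden layer. (i) If $\ell<\min\{d,n-1\}$, the optimal error is $P^{-\min\{s/(nd),\,2\ell+2\}}$. (ii) Otherwise it is $P^{-s/(nd)}$ for every $s$. (iii) With input-independent attention, the exponent never exceeds $\ell+1$. (iv) With $K$ hidden layers, the condition in (i) becomes $\ell^K<\min\{d,n-1\}$, and $2\ell+2$ becomes $(\ell^K+1)(\lceil K/2\rceil+1)$. The upper bounds use parameters that are affine in the target, while the lower bounds allow any selection. The obstruction is a determinantal differential equation satisfied by low-degree polynomials in the attention outputs.

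## 1 Introduction

### 1.1 Main results

Anonymous (2026) obtains approximation rates for transformers by realizing neural networks with input-independent attention. Put $N=nd$. For smooth nonpolynomial activations, one block then attains the rate $P^{-s/N}$ on $W^{s,p}$ for every $s$ (their Theorem 6.1). For $\sigma(u)=u_+^\ell$, this rate is obtained for $s\le\ell+(N+1)/2$ and $p\ge2$ (their Theorem 5.1). Their Remark 3.5 leaves aside what input-dependent attention could add.

We find how far this second rate can be improved within one block. We also cover the feed-forward sublayers with $K$ hidden layers from their Appendix C. Throughout, $n,d,\ell,K$ are fixed, $s$ is an integer, $1\le p<\infty$, and $P$ counts nonzero parameters.

**Optimal exponent.** If the weights are bounded by a sufficiently large power of $P$, the optimal error is $P^{-\gamma}$ up to logarithmic factors (Section 6), where

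$$
\gamma=\begin{cases}\min\big\{s/N,\ (\ell^K+1)(\lceil K/2\rceil+1)\big\},&\ell^K<\min\{d,n-1\},\\[2pt] s/N,&\ell^K\ge\min\{d,n-1\}.\end{cases}\tag{1}
$$

Consider the standard ReLU block ($\ell=K=1$) with $d\ge2$ and $n\ge3$. Up to logarithms, the range $s\le(N+3)/2$ extends to $s\le4N$ and no further. In particular, the transferred exponent, which is at most $\frac12+\frac3{2N}$, rises to $4$ for smooth targets.

**The value of input-dependent attention.** With input-independent attention, the exponent is at most $(\ell^K+1)\lceil K/2\rceil$, whatever the weights (Proposition 4.2). Input-dependent attention therefore improves the exponent on ordinary Sobolev balls of high smoothness, with no further structure in the target.

**The role of the heads.** Let $\ell^K<\min\{d,n-1\}$ and allow $H$ heads, where $P^{1/N}\le H\le P$. Under the same weight bound, the optimal error is, up to logarithms,

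$$P^{-s/N}+\big(HP^{\lceil K/2\rceil}\big)^{-(\ell^K+1)}.$$

One explicit polynomial target, a determinant of token coordinates, forces the second term.

### 1.2 Relation to the state of the art

**Shallow networks.** The range $s\le\ell+(N+1)/2$ is due to Petrushev (1998) for $p=2$ and to Mao et al. (2026) for $p\ge2$. Li et al. (2026) give rates for $p<2$ that they do not expect to be optimal. Siegel & Xu (2022) reach the exponent $\ell+1$ for very smooth targets and show that shallow networks cannot exceed it. Hence no transfer of a shallow-network bound can yield the exponent $2\ell+2$.

**Networks of fixed depth.** Yarotsky (2017) and Petersen & Voigtlaender (2018) prove lower bounds of order $P^{-2K}$ for ReLU networks by counting affine pieces along lines. We also count pieces, but ours are transcendental and can imitate polynomials of any degree in one token. The obstruction must therefore involve several tokens. We also count paths rather than units, which replaces $K$ by $\lceil K/2\rceil$.

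**Transformers.** Lai & Sun (2026) attain the exponent $s/N$ on Hölder classes with deep ReLU feed-forward networks. He et al. (2026) give upper and lower bounds for Hölder classes, with different exponents. Yu et al. (2026) and Hsu (2026) prove one-layer lower bounds for retrieval and for parity. The matching bounds of Anonymous (2026) require a smooth activation and continuous parameter selection. We know of no earlier determination of (1), even for $\ell=K=1$.

**Borrowed ideas.** Attention is viewed as a derivative of log-sum-exp in Ramsauer et al. (2021). The operator in Section 3 is Cayley's $\Omega$-process; in order two it is the operator of John (1938). Multiplication through binary digits appears in Liang & Srikant (2017), and extraction of polynomials by divided differences in Mhaskar (1996). Theorem 4.3 adapts the counting arguments of Bartlett & Williamson (1996), Bartlett et al. (1998) and Maiorov & Meir (2000).

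**Outline.** Section 2 fixes the model, and Section 3 explains the threshold $\min\{d,n-1\}$. Sections 4 and 5 state the lower and upper bounds, which Section 6 combines. Appendix A lists conventions and quoted facts. Appendix B contains the proofs.

## 2 Transformer architecture

Fix integers $n\ge2$ and $d,\ell,K\ge1$, let $\sigma(u)=u_+^\ell$, and put

$$N=nd,\qquad D=\ell^K,\qquad \kappa=\lceil K/2\rceil,\qquad \mu=\min\{d,n-1\}.$$

The model is that of Anonymous (2026, Definition 2.1 and Appendix C) with one block.

**Definition 2.1 (One-block transformer).** Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$.

*(i) Embedding.* Put $z_j=E_{\rm in}x_j+p_j\in\mathbb R^w$.

*(ii) Attention.* Given $W_Q^h,W_K^h,W_V^h\in\mathbb R^{t\times w}$ and $W_O^h\in\mathbb R^{w\times t}$ for $1\le h\le H$, the *attention state* of token $i$ is

$$U_i(X)=z_i+\sum_{h=1}^HW_O^h\sum_{j=1}^n\Pi^{(h)}_{ij}W_V^hz_j,\qquad \Pi^{(h)}_{ij}=\frac{\exp\langle W_Q^hz_i,W_K^hz_j\rangle}{\sum_{j'}\exp\langle W_Q^hz_i,W_K^hz_{j'}\rangle}.$$

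*(iii) Feed-forward sublayer and readout.* Output token $i$ is $R_d(U_i+\mathrm{FF}(U_i))$. Here $R_d\in\mathbb R^{d\times w}$, and $\mathrm{FF}:\mathbb R^w\to\mathbb R^w$ is a network with biases, activation $\sigma$, and $K$ hidden layers of width $q$.

**Definition 2.2 (Budgets and error).** Let $\mathcal T(P,H,M)$ consist of these maps with at most $P$ nonzero parameters, at most $H$ heads, and all parameters in $[-M,M]$. The value $\infty$ removes a constraint. Fix $R>0$, and let $B_R\subset\mathbb R^{d\times n}$ be the Frobenius ball of radius $R$. For an integer $s\ge1$ and $1\le p<\infty$, let $\mathcal U_{s,p}$ be the unit ball of $W^{s,p}(B_R;\mathbb R^{d\times n})$. Set

$$\mathcal E(P,H,M)=\sup_{f\in\mathcal U_{s,p}}\ \inf_{T\in\mathcal T(P,H,M)}\|f-T\|_{L^p(B_R)}.$$

Constants may depend on $n,d,\ell,K,s,p,R$, but never on $P,H,M$.

**Remark 2.3 (Dimensions).** We may assume $w,H,t,q\le P$. Indeed, delete every coordinate, head and hidden unit that meets no nonzero parameter, and pad with zeros to common sizes.

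## 3 The determinantal threshold

On each activation region, the output is a polynomial of degree at most $D$ in the attention state. This section describes what such polynomials can express. The proofs are in Appendix B.1.

Write $x_{a,j}$ for coordinate $a$ of token $j$. When $D<\mu$, put $r=D+1$ and

$$f_{\det}(X)=\det\,(x_{a,j+1})_{a,j=1}^r,\qquad \Omega=\det\Big(\frac{\partial}{\partial x_{a,j+1}}\Big)_{a,j=1}^r .$$

Neither involves token 1. Expanding the determinants gives $\Omega f_{\det}=r!$.

**Theorem 3.1 (Determinantal identity).** *Let $D<\mu$. For every choice of dimensions and weights, and every polynomial $\Phi$ of degree at most $D$, we have $\Omega(\Phi\circ U_1)=0$.*

For the converse we need only one type of head.

**Definition 3.2 (Elementary heads).** For $\theta,\theta'\in\mathbb R^d$ and $u_j>0$, an *elementary head for token $i$* is the function

$$\varphi(u,\theta,\theta';X)=\Big(1+\sum_{j\ne i}u_j\,e^{\theta\cdot x_j+\theta'\cdot x_i}\Big)^{-1}.$$

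Its *weights* are $\theta,\theta'$ and the numbers $\log u_j$.

**Proposition 3.3 (Polynomials and steps).** *With one-hot positional vectors, every elementary head is an output at token $i$ of an attention head of dimension two. On $[-R,R]^N$, the following hold for $0<\eta\le1/2$.*

*(a) Let $F$ be a polynomial in one row of $X$, or in $x_i$ and one other token. Then $F$ is uniformly within $C_F\eta$ of a linear combination of at most $C_F$ elementary heads, with coefficients and weights bounded by $\eta^{-C_F}$.*

*(b) For all $a,j$ and $|z_0|\le R$, some elementary head with weights bounded by $C\eta^{-2}$ is within $n\eta$ of $\mathbf 1\{x_{a,j}>z_0\}$ wherever $|x_{a,j}-z_0|\ge\eta$.*

**Remark 3.4 (The threshold).** Every monomial in $X$ is a product of $d$ monomials in single rows. It is also a product of $n-1$ monomials in the pairs $(x_i,x_j)$. Thus $\mu$ factors as in (a) produce any monomial, whereas Theorem 3.1 constrains all products of fewer attention outputs.

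## 4 Lower bounds

We place a scalar target in the first coordinate of output token 1, with zeros elsewhere. The proofs are in Appendix B.2.

**Theorem 4.1 (Saturation).** *Let $D<\mu$, $P\ge2$, $H\ge1$ and $1\le M<\infty$. Every $T\in\mathcal T(P,H,M)$ satisfies*

$$\|f_{\det}-T\|_{L^1(B_R)}\ge c\,\big(HP^\kappa\log^{2K+2}(PM)\big)^{-(D+1)}.\tag{2}$$

*Every $T\in\mathcal T(P,H,\infty)$ satisfies*

$$\|f_{\det}-T\|_{L^1(B_R)}\ge c\,\big(C^HP^\kappa\big)^{-(D+1)}.\tag{3}$$

**Proposition 4.2 (Input-independent attention).** *Let $P\ge2$, with no condition relating $D$ and $\mu$. If the attention matrices of $T\in\mathcal T(P,\infty,\infty)$ do not depend on $X$, then*

$$\|x_{1,2}^{D+1}-T\|_{L^1(B_R)}\ge cP^{-\kappa(D+1)}.$$

**Theorem 4.3 (Counting bound).** *For $P\ge2$, we have $\mathcal E(P,\infty,\infty)\ge c(P\log P)^{-s/N}$.*

**Remark 4.4 (More heads are necessary).** The architectures $\mathcal A$ of Anonymous (2026) have at most $N$ heads. If $\ell<\mu$, then by (3) their one-block members cannot exceed the exponent $\ell+1$, even with input-dependent attention and arbitrary weights.

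## 5 Approximation rates

Define

$$\rho(P,H)=\begin{cases}P^{-s/N}+(HP^\kappa)^{-(D+1)},&D<\mu,\\ P^{-s/N},&D\ge\mu.\end{cases}$$

The construction has three stages. The heads read the leading binary digits of the input. Alternate hidden layers read further digits. The last hidden layer uses the digits to switch local polynomials on and off. The proof is in Appendix B.3.

**Theorem 5.1 (Upper bound with affine selection).** *There exist $b,C,P_0\ge1$ such that the following holds for $P\ge P_0$ and $P^{1/N}\le H\le P$. For every $f\in\mathcal U_{s,p}$ there is $T_f\in\mathcal T(P,H,P^b)$ with*

$$\|f-T_f\|_{L^p(B_R)}\le(\log P)^C\rho(P,H).$$

*Only the last matrix of $\mathrm{FF}$ depends on $f$, and it does so linearly and $L^p$-continuously. For $K=1$, the number of all parameters, zero or not, is at most $P$.*

## 6 Optimal rates

The two sides match. The short proof is in Appendix B.4.

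**Theorem 6.1 (Optimal rate for one block).** *Let $s\ge1$ be an integer and $1\le p<\infty$. There exist $b,C,P_0$ such that, for $P\ge P_0$, $P^{1/N}\le H\le P$ and $P^b\le M<\infty$,*

$$(\log M)^{-C}\rho(P,H)\le\mathcal E(P,H,M)\le(\log P)^C\rho(P,H).$$

*In particular, if $M\ge P^b$ and $\log M=P^{o(1)}$, then $\mathcal E(P,\infty,M)=P^{-\gamma+o(1)}$, with $\gamma$ as in (1). For $K=1$, both statements also hold when $P$ counts all parameters.*

**Remark 6.2 (Parity of the depth).** For ReLU with $d\ge2$ and $n\ge3$, the limiting exponent is $2\lceil K/2\rceil+2$. A second hidden layer leaves it at $4$, and a third raises it to $6$.

**Remark 6.3 (Scope).** The lower bounds also hold for $p=\infty$, but our upper bound does not cover that case. We give no matching upper bound for $H<P^{1/N}$. When $D<\mu$, we do not decide whether unbounded weights, combined with many heads, can exceed (1).

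## AI use statement

This manuscript, including its proofs, was produced by Claude (Anthropic). It has not been checked by a human or by a proof assistant.

## A Notations

**Conventions.** We identify $\mathbb R^{d\times n}$ with $\mathbb R^N$ and write $e_j$ for standard basis vectors. With $R_0=R/\sqrt N$, we have $[-R_0,R_0]^N\subset B_R\subset[-R,R]^N$. The positive constants $c,C$ may change from line to line.

**Quoted facts.**

**(F1)** A list of $k\ge1$ real polynomials of degree at most $\Delta\ge1$ in $V$ variables takes at most $(Ck\Delta)^V$ sign vectors in $\{-1,0,1\}^k$, with $C$ absolute (Warren, 1968; Pollack & Roy, 1993).

**(F2)** A sum of $k$ terms $p_j(z)e^{a_jz}$, with real $a_j$ and real polynomials $p_j$ of degree at most $\Delta$, vanishes identically or has fewer than $k(\Delta+1)$ real zeros (Pólya & Szegő, 1976, Part V).

**(F3)** There is a linear extension operator from $B_R$ to $\mathbb R^N$ that is bounded in both $L^p$ and $W^{s,p}$ (Stein, 1970, Chapter VI).

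**(F4)** On a cube $Q$ of side $\delta$, the orthogonal projection $\mathsf P_Q$ onto polynomials of degree less than $s$ is bounded in $L^p(Q)$, uniformly in $Q$. It satisfies $\|g-\mathsf P_Qg\|_{L^p(Q)}\le C\delta^s|g|_{W^{s,p}(Q)}$. Each such polynomial $u$ satisfies $\sup_Q|\partial^\alpha u|\le C\delta^{-|\alpha|}|Q|^{-1/p}\|u\|_{L^p(Q)}$ (Brenner & Scott, 2008, Chapter 4).

## B Proofs

### B.1 Proofs for Section 3: The determinantal threshold

*Proof of Theorem 3.1.* Freeze $x_1$. For any head, the scores at token 1 are a constant $c_1$ and the numbers $\theta\cdot x_j+c_j$, $j\ge2$, with the same $\theta$ for all $j$. Similarly, one coordinate of the values is a constant $\beta_1$ for $j=1$, and $v\cdot x_j+\beta_j$ for $j\ge2$. The corresponding head output is

$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log\Big(e^{c_1+\epsilon\beta_1}+\sum_{j\ge2}e^{(\theta+\epsilon v)\cdot x_j+c_j+\epsilon\beta_j}\Big).$$

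The state $U_1$ is affine in these outputs. It therefore suffices to treat a product of $k$ outputs, with $1\le k\le D$.

Such a product is the mixed derivative at $\epsilon_1=\dots=\epsilon_k=0$ of a product of $k$ logarithms of the displayed form. For fixed $\epsilon_1,\dots,\epsilon_k$, the latter product equals $g(Wx_2,\dots,Wx_n)$, with $g$ smooth and $W\in\mathbb R^{k\times d}$.

On this function, $\partial/\partial x_{a,j}$ acts as the operator $\sum_{b=1}^kW_{ba}\partial_{b,j}$ on $g$. The $r\times r$ matrix of these commuting operators is the product of an $r\times k$ matrix and a $k\times r$ matrix. Its determinant is zero because $k<r$. Thus $\Omega$ annihilates the product of logarithms for all $\epsilon_1,\dots,\epsilon_k$. Differentiating in these parameters proves the theorem. □

*Proof of Proposition 3.3.* Embed token $j$ as $z_j=(x_j;e_j;0)$. For a state $(x;y;\ast)$ with $y\in\mathbb R^n$, take as query, key and value

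$$\Big(\sum_jy_j,\ -(\theta+\theta')\cdot x\Big),\qquad\Big(\theta\cdot x+\sum_{j\ne i}y_j\log u_j,\ y_i\Big),\qquad(y_i,0).$$

At receiving token $i$, token $j\ne i$ has score $\theta\cdot x_j+\log u_j$, and token $i$ has score $-\theta'\cdot x_i$. The first output is therefore $\varphi(u,\theta,\theta';X)$.

(a) The function $\varphi(u,\epsilon\theta,\epsilon\theta';X)$ is analytic in $(u,\epsilon)$ near $0$, uniformly for $X$ in the cube. For $\alpha\ne0$, its Taylor coefficient at $u^\alpha\epsilon^k$ is a nonzero multiple of

$$\Big(\sum_{j\ne i}\alpha_j\,\theta\cdot x_j+|\alpha|\,\theta'\cdot x_i\Big)^k.\tag{4}$$

A mixed divided difference approximates this coefficient within $O(\eta)$. It uses a fixed number of nodes, whose coordinates are bounded positive integer multiples of $\eta$, and it has coefficients $O(\eta^{-|\alpha|-k})$. So (a) holds for every finite linear combination of the functions (4).

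Taking $\alpha=e_j$ gives all powers of linear forms in $(x_i,x_j)$. Taking $\theta=e_a$ and $\theta'\in\mathbb Re_a$ gives all powers of linear forms in row $a$ with positive integer coefficients. In each case, no nonzero polynomial vanishes on all the coefficient vectors. By duality, the $k$th powers span the homogeneous polynomials of degree $k$ in the respective variables.

(b) Put $\Lambda=\eta^{-2}$. If $j\ne i$, take $\theta=-\Lambda e_a$, $\theta'=0$, $u_j=e^{\Lambda z_0}$, and $u_{j'}=e^{-\Lambda(R+1)}$ for the remaining indices. If $j=i$, take $\theta=0$, $\theta'=-\Lambda e_a$, and all $u_{j'}=e^{\Lambda z_0}/(n-1)$. In both cases,

$$0\le\varphi^{-1}-1-e^{-\Lambda(x_{a,j}-z_0)}\le(n-2)e^{-\Lambda}.$$

On the stated set, the error is at most $ne^{-1/\eta}\le n\eta$. □

### B.2 Proofs for Section 4: Lower bounds

#### B.2.1 Three lemmas

The first lemma turns a bound on oscillations along coordinate lines into an error bound. It requires nothing about the shape of the pieces.

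**Lemma B.1 (Oscillation and size).** *Let $(g_\lambda)$ be finitely many smooth functions on a cube $\mathcal C$, and let $\lambda(X)$ be a measurable labelling of $\mathcal C$. Put $G_\beta(X)=(\partial^\beta g_\lambda)(X)$ with $\lambda=\lambda(X)$. Suppose that:*

*(i) apart from finitely many points, every axis-parallel segment splits into at most $Z$ intervals, on each of which the label is constant and all $G_\beta$ with $|\beta|<r$ are monotone;*

*(ii) $\max_{|\beta|=r}|G_\beta|\ge1/2$ everywhere.*

*Then $\int_{\mathcal C}|G_0|\ge cZ^{-r}$, where $c>0$ depends only on $\mathcal C$ and $r$.*

*Proof.* For $\Lambda>0$, put $A_k=\Lambda^{k-r}/4$. For $|\beta|=k<r$ and a coordinate direction $e$, consider the set

$$\{|G_\beta|\le A_k,\ \ |G_{\beta+e}|>A_{k+1}\}.$$

Take an interval from (i) in direction $e$. By monotonicity, the integral of $|G_{\beta+e}|$ over the part where $|G_\beta|\le A_k$ is at most $2A_k$. The set thus meets the interval in length at most $2/\Lambda$. By Fubini's theorem, its volume is at most $CZ/\Lambda$.

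Choose $\Lambda=C'Z$ so that these finitely many sets cover at most half of $\mathcal C$. Outside them, $|G_0|\le A_0$ would imply inductively that $|G_\beta|\le A_{|\beta|}$ for all $|\beta|\le r$. This contradicts (ii). Hence $|G_0|>\Lambda^{-r}/4$ on at least half of $\mathcal C$. □

Write $\Psi(U)=[R_d(U+\mathrm{FF}(U))]_1$. The *pattern* $\varepsilon$ of a state $U$ has $\varepsilon_v=1$ if hidden unit $v$ has positive preactivation, and $\varepsilon_v=0$ otherwise.

Given any pattern $\varepsilon$, replace the activation at each unit $v$ by $z\mapsto\varepsilon_vz^\ell$. The output and the preactivations become polynomials $\Psi_\varepsilon$ and $\psi_{v,\varepsilon}$ of degree at most $D$. They agree with the true values at states whose pattern is $\varepsilon$.

**Lemma B.2 (Counting by paths).** *Let $\mathrm{FF}$ have at most $P$ nonzero weights and width $q\le P$. Let $U$ be a continuous curve on an interval, such that every $\psi_{v,\varepsilon}\circ U$ vanishes identically or has at most $\Delta\ge1$ zeros. After removing at most $C\Delta^KP^\kappa$ points, the pattern of $U$ is constant on each remaining interval.*

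*Proof.* Write $u\to v$ if a nonzero weight leads from hidden unit $u$ to hidden unit $v$. Let $\mathrm{path}(v)=1+\sum_{u\to v}\mathrm{path}(u)$ be the number of directed paths ending at $v$.

We construct finite sets $S_v$ such that the pattern entries of $v$ and its ancestors are constant on each interval of the complement. Start from $\bigcup_{u\to v}S_u$. On each remaining interval, the preactivation of $v$ is a single function $\psi_{v,\varepsilon}\circ U$. Add its zeros unless it vanishes identically. This gives

$$|S_v|\le(\Delta+1)\Big(1+\sum_{u\to v}|S_u|\Big),$$

and hence $|S_v|\le(\Delta+1)^K\,\mathrm{path}(v)$ by induction over the layers.

A path with $k\le K$ vertices is determined by its first, third, fifth, … edges, together with its last vertex when $k$ is odd. There are at most $P$ edges and $KP$ vertices. Therefore $\sum_v\mathrm{path}(v)\le K^2P^\kappa$, and we remove $\bigcup_vS_v$. □

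**Lemma B.3 (Piecewise polynomial softmax).** *Fix $r$, and let $\tau$ be a sufficiently large integer. Give $y\in\mathbb R^n$ the label $(j_*,S)$, where $j_*$ is the first maximizing index and $S=\{j:y_j-y_{j_*}\ge-\tau\}$. For each label there is a polynomial map of degree at most $C\tau^2$ whose derivatives of orders $0,\dots,r$ are within $Ce^{-\tau}$ of those of softmax at every point with that label.*

*Proof.* Let $E$ be the Taylor polynomial of $\exp$ of degree $10\tau$. For $\tau\ge r$, the derivatives of $E-\exp$ of orders $0,\dots,r$ are at most $(e/9)^{9\tau}\le e^{-\tau}$ in absolute value on $[-\tau,0]$.

Let $I(z)=n^{-1}\sum_{0\le k<4n\tau}(1-z/n)^k$, so that $1/z-I(z)=(1-z/n)^{4n\tau}/z$. On $[\frac12,n+\frac12]$, this difference and its first $r$ derivatives are $O(\tau^re^{-2\tau})$.

In the formula

$$\operatorname{softmax}(y)_j=e^{y_j-y_{j_*}}\Big(\sum_{j'}e^{y_{j'}-y_{j_*}}\Big)^{-1},$$

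replace each exponential with index in $S$ by $E$, the other exponentials by $0$, and the reciprocal by $I$. The omitted exponentials and their derivatives are at most $e^{-\tau}$ in absolute value. The new sum lies in $[\frac12,n+\frac12]$. The product and chain rules give the claim. □

#### B.2.2 Saturation

*Proof of Theorem 4.1.* Assume $w,H,t,q\le P$, as in Remark 2.3. Fix $x_1\in[-R_0,R_0]^d$, and let the other entries range over $\mathcal C=[-R_0,R_0]^{N-d}$. We bound $\int_{\mathcal C}|\Psi(U_1)-f_{\det}|$ from below, uniformly in $x_1$. Integration in $x_1$ then gives the theorem.

*Bounded weights.* The scores and values at token 1 are affine on $\mathcal C$, with coefficients bounded by $(PM)^C$. Apply Lemma B.3 to every head, with $r=D+1$. Each tuple $\mathsf a$ of head labels gives a polynomial state $\widetilde U_{\mathsf a}$ of degree at most $C\tau^2$. At points with head labels $\mathsf a$, its derivatives of orders $0,\dots,r$ are within $(PM)^Ce^{-\tau}$ of those of $U_1$.

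Label such a point $X$ by $\lambda=(\mathsf a,\varepsilon)$, where $\varepsilon$ is the pattern of $\widetilde U_{\mathsf a}(X)$. Put $g_\lambda=\Psi_\varepsilon\circ\widetilde U_{\mathsf a}-f_{\det}$.

The states involved lie in a ball of radius $(PM)^C$. On that ball, the Lipschitz constant of $\Psi$ and the derivatives of $\Psi_\varepsilon$ are also bounded by $(PM)^C$. Since $\Omega(\Psi_\varepsilon\circ U_1)=0$ by Theorem 3.1, at a point with label $\lambda$ we have

$$\big|g_\lambda-(\Psi\circ U_1-f_{\det})\big|+\big|\Omega g_\lambda+r!\big|\le(PM)^Ce^{-\tau}.\tag{5}$$

The operator $\Omega$ is a signed sum of $r!$ derivatives of order $r$. Condition (ii) of Lemma B.1 therefore holds once the right side of (5) is at most $1/2$.

Along an axis-parallel segment the scores are affine, so $\mathsf a$ changes at most $CH$ times. Between changes, apply Lemma B.2 with $\Delta=C\tau^2$. Then cut each resulting interval at the isolated zeros of the functions $\partial^\beta g_\lambda$, $1\le|\beta|\le r$. There are at most $C\Delta$ of these per interval. Condition (i) follows with

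$$Z\le CHP^\kappa\tau^{2K+2}.$$

Lemma B.1 and (5) now give the lower bound

$$c(HP^\kappa\tau^{2K+2})^{-r}-(PM)^Ce^{-\tau}.$$

Take $\tau=\lceil C_1\log(PM)\rceil$. Since $H\le P$ and $\tau^{(2K+2)r}\le Ce^{\tau/2}$, a large $C_1$ makes the second term at most half the first. It also makes the right side of (5) at most $1/2$. This proves (2).

*Arbitrary weights.* Label $X$ by the pattern $\varepsilon$ of $U_1(X)$, and put $g_\varepsilon=\Psi_\varepsilon\circ U_1-f_{\det}$. Then $\Omega g_\varepsilon=-r!$, which gives (ii).

With $x_1$ frozen, each first derivative of an attention weight is a quadratic polynomial in the attention weights. Thus $\psi_{v,\varepsilon}\circ U_1$ and $\partial^\beta g_\varepsilon$, for $|\beta|\le r$, are polynomials of bounded degree $C_0$ in $X$ and the $\Pi^{(h)}_{1j}$.

On an axis-parallel line with parameter $z$, only one score of each head varies. The weights of head $h$ have a common denominator $A_h+A_h'e^{a_hz}>0$, and their numerators are multiples of $1$ or $e^{a_hz}$. Multiply by $\prod_h(A_h+A_h'e^{a_hz})^{C_0}$ and apply (F2). Each of our functions vanishes identically on the line or has at most $\Delta=(C_0+1)^{H+1}$ zeros.

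As before, (i) holds with $Z\le C\Delta^{K+1}P^\kappa$. Lemma B.1 gives (3). □

*Proof of Proposition 4.2.* Now $U_1$ is affine, so $\Psi_\varepsilon\circ U_1$ is a polynomial of degree at most $D$. Put $g_\varepsilon=\Psi_\varepsilon\circ U_1-x_{1,2}^{D+1}$. Its derivative of order $D+1$ in $x_{1,2}$ equals $-(D+1)!$. The preceding argument applies with $r=D+1$, $\Delta\le C$ and $Z\le CP^\kappa$. □

#### B.2.3 The counting bound

*Proof of Theorem 4.3.* Split $[-R_0,R_0]^N$ into $G^N$ cubes of side $\delta=2R_0/G$, with centres $X_0+\delta\mathbf z$ for $\mathbf z\in\{0,\dots,G-1\}^N$. Fix $\phi\in C_c^\infty((-\frac12,\frac12)^N)$ equal to $1$ on $[-\frac14,\frac14]^N$. For a small $c_0$ independent of $G$, all the functions

$$f_\chi(X)=c_0\delta^s\sum_{\mathbf z}\chi_{\mathbf z}\,\phi\big((X-X_0)/\delta-\mathbf z\big),\qquad\chi_{\mathbf z}\in\{-1,1\},$$

lie in $\mathcal U_{s,p}$.

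Suppose that each $f_\chi$ is within $c_0R_0^N\delta^s/8$ in $L^1$ of a transformer, and write $T$ for the relevant output entry. Average over shifts $y\in[-\delta/4,\delta/4]^N$. For some $y$, at most $G^N/8$ indices satisfy $\chi_{\mathbf z}T(X_0+y+\delta\mathbf z)\le0$. A Hamming ball of relative radius $1/8$ has at most $2^{2G^N/3}$ elements. Hence the vectors

$$\big(\mathbf 1\{T(X_0+y+\delta\mathbf z)>0\}\big)_{\mathbf z}\tag{6}$$

take at least $2^{G^N/3}$ values as $T$ and $y$ vary.

We now bound this number from above. By Remark 2.3, there are at most $P^{CP}$ choices of dimensions and of positions for the nonzero parameters. Fix one.

Each of the $nH$ scores at token 1 is a polynomial of degree at most two in $\mathbf z$. Treat the exponentials of its coefficients as new positive variables. At each lattice point, the exponential of the score is a monomial of degree at most $CG^2$ in them. Together with $y$ and the nonzero parameters, we have at most $CP$ variables.

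Suppose the signs in all earlier hidden layers are fixed at all lattice points. The at most $PG^N$ preactivations in the next layer are then rational functions, with positive denominators and numerators of degree at most $CPG^2$. The same holds for the outputs. Applying (F1) $K+1$ times bounds the number of vectors (6) by $(PG)^{CP}$.

This is less than $2^{G^N/3}$ when $G=\lceil(C'P\log P)^{1/N}\rceil$ and $C'$ is large. So some $f_\chi$ has $L^1$ error at least $c\delta^s$. Hölder's inequality gives the bound in $L^p$. □

### B.3 Proofs for Section 5: Approximation rates

#### B.3.1 Approximation by gated monomials

Fix integers $J\ge1$ and $J\le J_0\le NJ$, and put

$$m=2^{NJ},\qquad\delta=2^{-J_0}m^{1-\kappa}.$$

The *bits* of $\xi\in[0,1)^N$ are the first $\log_2(1/\delta)$ binary digits of each coordinate. There are $O(\log m)$ of them. Let $\bar\xi$ be the corresponding truncation, which is linear in the bits, and let $Y=(\xi-\bar\xi)/\delta\in[0,1)^N$.

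A *gate* is a function of the form

$$\chi(\xi)=\mathbf 1\{\text{specified bits have specified values}\}\cdot\mathbf 1\{\omega\cdot Y>z_0\},$$

where $\omega\in\mathbb Z^N\setminus\{0\}$ and $|\omega|,|z_0|\le C$. The choice $\omega=e_1$, $z_0=-1$ makes the second factor equal to one.

**Lemma B.4 (Gated monomials).** *Fix an integer $D'\ge1$. There are at most $Cm\log^Cm$ gates $\chi_\iota$, exponents $\alpha_\iota$ with $|\alpha_\iota|\le D'$, and linear functionals $c_\iota$ with $|c_\iota(g)|\le m^C\|g\|_{L^p}$, such that every $g\in W^{s,p}([0,1]^N)$ satisfies*

$$\Big\|g-\sum_\iota c_\iota(g)\,\chi_\iota\,\xi^{\alpha_\iota}\Big\|_{L^p}\le C\log m\,\Big(m^{-s/N}+(2^{J_0}m^\kappa)^{-(D'+1)}\Big)\|g\|_{W^{s,p}}.\tag{7}$$

*Proof.* Normalize $\|g\|_{W^{s,p}}=1$. Let $\mathsf P_\nu$ apply the projection in (F4) on each dyadic cube of side $2^{-\nu}$. Put $u_0=\mathsf P_0g$ and $u_\nu=\mathsf P_\nu g-\mathsf P_{\nu-1}g$. Then

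$$\|u_\nu\|_{L^p}\le C2^{-\nu s},\qquad\Big\|g-\sum_{\nu=0}^Ju_\nu\Big\|_{L^p}\le Cm^{-s/N}.$$

Let $Q$ be a cube of level $\nu\le J$, and let $u_Q$ be the polynomial equal to $u_\nu$ on $Q$. Since $\delta\le2^{-J}$, membership in $Q$ specifies bits, and $\xi\in Q$ implies $\bar\xi\in Q$. Taylor's formula gives

$$u_Q(\xi)=\sum_{|\alpha|<s}\frac{\delta^{|\alpha|}}{\alpha!}\,\partial^\alpha u_Q(\bar\xi)\,Y^\alpha.\tag{8}$$

Keep the terms with $|\alpha|\le D'$. In the other terms, write $Y^\alpha$ as a fixed linear combination of powers $(\omega\cdot Y)^{|\alpha|}$, with $\omega\in\mathbb Z^N\setminus\{0\}$. Divide a fixed interval containing the range of $\omega\cdot Y$ into $m_\nu=m2^{-\nu N}$ equal parts. On each part, replace the power by a Taylor polynomial of degree $D'$. The uniform error is at most $Cm_\nu^{-(D'+1)}$. By telescoping, the replacement is a sum of $m_\nu$ terms, each equal to $\mathbf 1\{\omega\cdot Y>z_0\}$ times a polynomial in $Y$ of degree at most $D'$ with bounded coefficients.

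By (F4) and $2^\nu\delta\le1$, the total $L^p$ error at level $\nu$ is at most

$$C\,(2^\nu\delta/m_\nu)^{D'+1}\,2^{-\nu s}.$$

This is a geometric sequence in $\nu$. At $\nu=0$ it equals $C(2^{J_0}m^\kappa)^{-(D'+1)}$, and at $\nu=J$ it is at most $Cm^{-s/N}$. Summing over the levels gives the error in (7).

Finally, substitute $Y=(\xi-\bar\xi)/\delta$ in the polynomial factors and expand. Each term becomes a sum of $O(\log^{s+D'}m)$ products of a monomial in the bits with a monomial in $\xi$ of degree at most $D'$. The monomial in the bits, the factor $\mathbf 1_Q$ and the threshold together form a gate, or vanish identically.

Since $2^{\nu N}m_\nu=m$, there are at most $Cm\log^Cm$ terms in all. Their coefficients are linear in $g$. They are bounded by $m^C\|g\|_{L^p}$, by (F4) and $1/\delta\le m^\kappa$. □

#### B.3.2 Realization in one block

We use two properties of $\sigma$. First, $z^\ell=\sigma(z)+(-1)^\ell\sigma(-z)$, and the $\ell$th powers of affine functions span the polynomials of degree at most $\ell$. So $O(1)$ units in one layer can copy a quantity, or multiply $\ell$ quantities, exactly.

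Second, for $\epsilon>0$ define the following combination of $2^\ell$ units:

$$\Theta_\epsilon(z;\phi_1,\dots,\phi_\ell)=\frac1{\ell!\,\epsilon^\ell}\sum_{S\subseteq\{1,\dots,\ell\}}(-1)^{\ell-|S|}\,\sigma\Big(z+\epsilon\sum_{k\in S}\phi_k\Big).$$

Since $\sigma^{(\ell)}=\ell!\,\mathbf 1_{(0,\infty)}$ almost everywhere, repeated integration gives

$$\Theta_\epsilon=\phi_1\cdots\phi_\ell\int_{[0,1]^\ell}\mathbf 1\Big\{z+\epsilon\sum_ku_k\phi_k>0\Big\}\,du.\tag{9}$$

Thus $|\Theta_\epsilon|\le|\phi_1\cdots\phi_\ell|$ always. Moreover, $\Theta_\epsilon=\mathbf 1\{z>0\}\,\phi_1\cdots\phi_\ell$ whenever $|z|>\epsilon\sum_k|\phi_k|$.

*Proof of Theorem 5.1.* Extend $f$ by (F3), and rescale $[-R,R]^N$ entrywise to $[0,1]^N$, with coordinates $\xi$. We first treat one output token $i$.

Choose a degree $D'$ and a list $\mathcal F$ of monomials in $\xi$ as follows.

- If $D<\mu$, let $D'=D$, and let $\mathcal F$ consist of $1$ and the coordinates.
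- If $D\ge\mu$, let $D'=s$, and let $\mathcal F$ consist of the monomials of degree at most $s$ in one row, or in token $i$ and one other token.

In both cases, $\mathcal F$ contains $1$ and the coordinates, and every monomial of degree at most $D'$ is a product of $D$ members of $\mathcal F$. In the second case this is Remark 3.4. Apply Lemma B.4 to the $d$ components of output token $i$ of $f$. We realize the resulting sums.

*1. Attention.* Each of the first $J_0$ bits of a coordinate is, almost everywhere, a combination of the steps $\mathbf 1\{\xi_a>k2^{-J_0}\}$, $0<k<2^{J_0}$, with coefficients in $\{0,\pm1\}$. By Proposition 3.3, $O(2^{J_0})$ heads write approximations of these bits and of $\mathcal F$ into $O(\log m)$ coordinates of the state.

The error is at most $C\eta$ everywhere for $\mathcal F$. For the bits it is at most $Cm\eta$, outside a set of measure $Cm\eta$. In Steps 2 and 3 we treat these inputs as exact.

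*2. Hidden layers $1,\dots,K-1$.* Layer $k$ copies the bits found so far. It also forms all products of $\ell^k$ members of $\mathcal F$, which include the coordinates of $\xi$. This takes $O(\log m)$ units.

Call layer $k$ *wide* if $k\equiv K\pmod2$. There are $\kappa-1$ wide layers before layer $K$. In each of them, the current rescaled remainder $Y'\in[0,1)^N$ is affine in $\xi$ and the known bits. Add $O(m)$ units computing

$$\Theta_\epsilon(Y'_a-k'/m;\,1,\dots,1),\qquad1\le a\le N,\quad0<k'<m.$$

Linear combinations of these steps give the next $NJ$ bits of each coordinate. All bits are therefore available as inputs to layer $K$.

*3. Hidden layer $K$.* A gate equals $\mathbf 1\{z_\chi>0\}$, where

$$z_\chi=\omega\cdot Y-z_0-C\cdot\#\{\text{specified bits with the wrong value}\}.$$

Here $C$ is large enough that one wrong bit forces $z_\chi\le-1$. The quantity $z_\chi$ is affine in $\xi$ and the bits.

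Factor $\xi^{\alpha_\iota}=\phi_1\cdots\phi_\ell$, where each factor is a product of $\ell^{K-1}$ members of $\mathcal F$. Layer $K$ computes $\Theta_\epsilon(z_{\chi_\iota};\phi_1,\dots,\phi_\ell)$ for all $\iota$. The last matrix sums these with the coefficients $c_\iota$. It writes the result into $d$ state coordinates that were zero, and $R_d$ reads those coordinates.

*4. Error.* Under Lebesgue measure, $Y$ and each $Y'$ are uniform on $[0,1)^N$. Hence the set where some threshold argument lies within $C\epsilon$ of zero has measure at most $m^C\epsilon$. Outside this set, (9) and induction over the layers show that exact inputs give exactly the sums in (7).

The factors $\phi_k$ are computed from the approximations of $\mathcal F$ alone, so they are bounded. By (9), the output is bounded by $m^C$ everywhere, independently of $\epsilon$, $\eta$ and the computed bits. On bounded inputs, the feed-forward network is $(m/\epsilon)^C$-Lipschitz. For $m\eta\le1$, the realization therefore adds an $L^p$ error of at most

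$$m^C\big(\epsilon^{1/p}+\eta^{1/p}\big)+(m/\epsilon)^C\eta.$$

Choose first $\epsilon$ and then $\eta$ as sufficiently large negative powers of $m$. This error is then at most $m^{-s/N}$, and all weights are bounded by $m^C$.

*5. All tokens.* Use separate heads, working coordinates and hidden units for each $i$. Copy the one-hot positional vector $y$ exactly through the first $K-1$ hidden layers. Subtract $\Lambda(1-y_i)$ from every preactivation in layer $K$ of copy $i$.

This changes nothing at token $i$. At the other tokens, all preactivations were bounded by $m^C$. A polynomially large $\Lambda$ therefore makes copy $i$ output zero there.

*6. Budgets.* We have $w=O(\log m)$ and $t=2$. Wide layers have $O(m\log^Cm)$ units, the others have $O(\log m)$ units, and no two wide layers are adjacent. So for some $C_0\ge1$ and all large $m$, there are at most $C_02^{J_0}$ heads and at most $m\log^{C_0}m$ parameters in all. Padding the layers to a common width adds only zeros, and is unnecessary for $K=1$.

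Given $P$, take the largest $J$ with $m\le P/\log^{C_0}P$. Take the largest $J_0\le NJ$ with $C_02^{J_0}\le H$. For large $P$ we have $C_02^J\le P^{1/N}\le H$, so $J_0\ge J$ as required. Since $H\le P$, we also have

$$m\ge cP/\log^{C_0}P,\qquad2^{J_0}\ge cH/\log^{C_0}P.$$

Substituting these bounds in (7) gives the error $(\log P)^C\rho(P,H)$. When $D'=s$, the second term in (7) is smaller than the first.

Only the coefficients $c_\iota$ depend on $f$. They are linear and $L^p$-continuous by (F3) and Lemma B.4. □

### B.4 Proofs for Section 6: Optimal rates

*Proof of Theorem 6.1.* The upper bound is Theorem 5.1. Theorem 4.3 gives the lower bound $c(P\log P)^{-s/N}$.

If $D<\mu$, a fixed multiple of $f_{\det}$ lies in $\mathcal U_{s,p}$. Rescaling the readout changes $M$ only by a constant factor, so (2) applies to this multiple. With Hölder's inequality it gives

$$\mathcal E(P,H,M)\ge c\,(HP^\kappa)^{-(D+1)}(\log M)^{-C}.$$

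Taking the larger of the two lower bounds proves the first statement.

By Remark 2.3, $\mathcal E(P,\infty,M)=\mathcal E(P,P,M)$. Moreover, $P^{-\gamma}\le\rho(P,P)\le2P^{-\gamma}$, which proves the second statement.

For $K=1$, counting all parameters only shrinks the class, and the approximants of Theorem 5.1 remain in it. □
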